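\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\im}{\operatorname{im}}

\title{\bf Short Proofs for the Adjugate Method\\ in Jordan Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix over any field, $P$ its characteristic
polynomial and $B(\lambda)$ the adjugate of $\lambda I-A$. Parisse and
Vaughan proved that, for an eigenvalue $\lambda_0$ of multiplicity $m$, the
coefficient of $(\lambda-\lambda_0)^{m-1}$ in $B$ has the characteristic
space as its image. We prove this in a few lines from
\[ (\lambda I-A)B(\lambda)=B(\lambda)(\lambda I-A)=P(\lambda)I \]
alone, by testing the coefficient on ordinary eigenvectors. We also give a
short proof of their algorithmic result, using a different elimination on
$B$. Given the irreducible factors of $P$, it yields the pseudo-rational
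Jordan form and a change of basis, deterministically, in $O(n^4)$ field
operations. The same holds for the rational Jordan form when these factors
are separable, a hypothesis which cannot be dropped.
\end{abstract}

\section{Introduction}

We start by recalling the normal forms in question. Let $K$ be a field, let
$Q=\lambda^d+a_{d-1}\lambda^{d-1}+\dots+a_0$ be irreducible over $K$, and let
$\Gamma$ be its companion matrix, that is, the matrix of multiplication by
$\lambda$ on $K[\lambda]/(Q)$ in the basis $1,\lambda,\dots,\lambda^{d-1}$.
The forms are block diagonal, with blocks
\[ J_h(Q,U)=\begin{pmatrix}
\Gamma & U & & \\
 & \Gamma & \ddots & \\
 & & \ddots & U\\
 & & & \Gamma
\end{pmatrix}\qquad (h \mbox{ copies of } \Gamma). \]
In the \emph{pseudo-rational form}, $U$ has a $1$ in its upper right corner
and zeros elsewhere. In the \emph{rational Jordan form}, $U=I$. For $d=1$
both blocks are the usual Jordan block.

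For $A\in K^{n\times n}$, put $P(\lambda)=\det(\lambda I-A)$ and
$B(\lambda)=\operatorname{adj}(\lambda I-A)$, so that
\begin{equation}\label{eq:adj}
(\lambda I-A)B=B(\lambda I-A)=P\,I .
\end{equation}
The main theorem of Parisse and Vaughan (Theorem 2 of their paper) states that
one Taylor coefficient of $B$ has the whole characteristic space as its
image. On it they build an $O(n^4)$ algorithm for the forms above.

Section \ref{sec:complex} gives a simpler proof of that theorem, over any
field. Section \ref{sec:rational}, which does not rely on the theorem, treats
the algorithm. We view $K^n$ as a module of polynomial vectors and run
Gaussian elimination there. Each pivot produces one block, and the blocks are
independent because each pivot clears a row. This replaces the separate
independence arguments for rational cycles in the original.

The coefficients of $B$ at a multiple eigenvalue have a long history (see
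Gantmacher, Gower, Givens), and we know three routes to the theorem.
Parisse and Vaughan construct preimages by induction on the height of a
vector, using the next Taylor coefficient and the fact that it is a polynomial
in $A$. One can instead compute the coefficient from the classical formula for
$B$ as a divided difference of $P$ (see Gantmacher, and Lemma 3.5 of Acus and
Dargys), then apply the Cayley--Hamilton theorem and B\'ezout's identity.
Over $\mathbb C$, one can use Riesz projectors (see Rubiano-Murcia and
Galvis). Our proof needs none of these ingredients. It keeps the easy
inclusion from Parisse and Vaughan, and obtains the other from the familiar
fact that a nilpotent map has a null vector in every non-zero stable
subspace.

Section \ref{sec:rational} combines ideas which are individually known. The
module of polynomial vectors is a form of Fuhrmann's rational model, and
Theorem \ref{th:space} is the classical route just mentioned. The pivot rule
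is that of Smith reduction over a local ring (compare Wilkening and Yu).
Splitting off a longest cycle with a linear form goes back to Pt\'ak. For the
role of separability, see Robinson. The closest recent algorithm is the
Jordan--Krylov elimination of Tajima, Ohara and Terui, which works with
constant vectors and tests each new cycle for independence.

We claim no gain in speed, and we count field operations only. The estimate
$O(n^5\ln n)$ given by Parisse and Vaughan for integer matrices is derived
there for the computation of $B$ alone, and we do not prove it for the whole
algorithm.

\section{The complex Jordan form}\label{sec:complex}

Nothing here is special to $\mathbb C$. The field $K$ is arbitrary, and is
enlarged if necessary to contain the eigenvalue under study.

\subsection{The case of an eigenvector}

If $Aw=\lambda_0w$, applying (\ref{eq:adj}) to $w$ gives
$(\lambda-\lambda_0)Bw=Pw$, that is,
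\begin{equation}\label{eq:eig}
B(\lambda)\,w=\frac{P(\lambda)}{\lambda-\lambda_0}\,w .
\end{equation}
So all the coefficients of $B$ act on $w$ as known scalars. This will be
enough whatever the Jordan structure of $A$ is.

\subsection{Taylor coefficients and the characteristic space}

The \emph{characteristic space} of $\lambda_0$ is the space $E$ of vectors
killed by some power of $A-\lambda_0I$. Taylor coefficients are the
coefficients in powers of $\lambda-\lambda_0$, so they are defined in every
characteristic.

\begin{theorem}[Parisse--Vaughan]\label{th:main}
Let $\lambda_0$ be a root of $P$ of multiplicity $m$, and let $C$ be the
coefficient of $(\lambda-\lambda_0)^{m-1}$ in $B(\lambda)$. Then $\im C=E$.
\end{theorem}
{\bf Proof.}
Replacing $A$ by $A-\lambda_0I$, we may assume that $\lambda_0=0$ and
$P=\lambda^mG$ with $G(0)\neq0$. Modulo $\lambda^m$, identity (\ref{eq:adj})
reads $AB\equiv\lambda B\equiv BA$, so $A^mB\equiv\lambda^mB\equiv0$. The
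coefficients of $\lambda^{m-1}$ give $AC=CA$ and $A^mC=0$. Thus
$\im C\subset E$, and as $E$ is finite-dimensional it suffices to show that
$C$ is injective on $E$.

If $C$ killed a non-zero $v\in E$, it would also kill the last non-zero term
$w$ of $v,Av,A^2v,\dots$ But $Aw=0$, so $Bw=\lambda^{m-1}Gw$ by
(\ref{eq:eig}), and $Cw=G(0)w\neq0$. \hfill$\square$

\subsection{Computing the adjugate}\label{sec:faddeev}

Write $P=\sum p_k\lambda^k$ and $B=\sum B_k\lambda^k$. Comparing coefficients
in (\ref{eq:adj}) shows that $B$ has degree $n-1$ and gives the recurrence
used in Faddeev's algorithm,
\[ B_{n-1}=I,\qquad B_{k-1}=AB_k+p_kI\quad(1\le k\le n-1). \]
When $P$ is known, $B$ therefore costs $O(n^4)$ field operations in any
characteristic. The extraction of the Jordan cycles is the case $d=1$ of the
next section.

\section{The rational Jordan form}\label{sec:rational}

The goal of this section is the following result.

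\begin{theorem}\label{th:algo}
Let $K$ be any field, and suppose that the factorization of $P$ into monic
irreducible polynomials is given. A deterministic algorithm finds, in
$O(n^4)$ field operations, a basis of $K^n$ in which $A$ has pseudo-rational
form. If the irreducible factors are separable (for instance if $K$ is finite
or of characteristic $0$), the same holds for the rational Jordan form.
\end{theorem}

\subsection{Pseudo-rational form}

\subsubsection{The rational characteristic space}

Let $R=K[\lambda]/(P)$, and define $\Phi:K^n\to R^n$ by $\Phi(v)=Bv \bmod P$.
The vector $Bv$ has degree less than $n$, and its coefficient of
$\lambda^{n-1}$ is $v$. Hence $\Phi$ is injective. By (\ref{eq:adj}) we have
$BA\equiv\lambda B \pmod P$, so for every polynomial $f$
\begin{equation}\label{eq:phi}
Bf(A)\equiv fB \pmod P,\qquad\mbox{that is,}\qquad \Phi(f(A)v)=f\,\Phi(v).
\end{equation}
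In other words, $\Phi$ turns $A$ into multiplication by $\lambda$. Taking
$f=P$ gives $P(A)=0$.

Let $Q$ be a monic irreducible factor of $P$, of degree $d$ and multiplicity
$m$. Write $P=Q^mG$ and $E_Q=\ker Q(A)^m$, and let $X_0$ be the entrywise
remainder of $B$ on division by $Q^m$.

\begin{theorem}\label{th:space}
We have $GX_0=B\,G(A)$ and $\im G(A)=E_Q$. Moreover $K^n=\bigoplus_Q E_Q$.
\end{theorem}
{\bf Proof.}
By (\ref{eq:phi}), $GX_0\equiv GB\equiv B\,G(A)\pmod P$. Both ends have degree
less than $n$, so they are equal.

Since $Q(A)^mG(A)=0$, we have $\im G(A)\subset E_Q$. If $g$ is an inverse of
$G$ modulo $Q^m$, then $G(A)g(A)$ is the identity on $E_Q$. This gives the
other inclusion.

As $Q$ varies, the cofactors $G$ have greatest common divisor $1$, so the
images of the $G(A)$ span $K^n$. The sum is direct because $G(A)$ is invertible
on $E_Q$ and zero on the other summands. \hfill$\square$

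\medskip\noindent
{\bf Remark.} The coefficients of $\lambda^{n-1}$ in the first identity show
that $G(A)$ is the coefficient of $\lambda^{dm-1}$ in $X_0$. So Theorem
\ref{th:space} extends Theorem \ref{th:main} to factors of any degree.

\subsubsection{Algorithm}

For each factor $Q$, start from $X=X_0$ and $h=m$. As long as $h>0$, perform
whichever of the following steps applies.
\begin{itemize}
\item[(a)] If $Q$ divides every entry of $X$, replace $X$ by $X/Q$ and $h$ by
$h-1$.
\item[(b)] Otherwise take the first entry $X_{ij}$ not divisible by $Q$, and
let $c$ be its inverse modulo $Q^h$. Let $x$ be column $j$ and $r$ be row $i$
of $X$. Record the pair $(w,h)$, where $w\in K^n$ is the coefficient of
$\lambda^{dh-1}$ in $x$. Replace $X$ by $(X-c\,x\,r)\bmod Q^h$.
\end{itemize}
The entries of $X$ always have degree less than $dh$. We write $Z(w)$ for the
space of all vectors $f(A)w$ with $f\in K[\lambda]$.

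\begin{theorem}\label{th:elim}
The algorithm stops. For each recorded pair $(w,h)$, we have $f(A)w=0$ if and
only if $Q^h$ divides $f$. The space $E_Q$ is the direct sum of the
corresponding spaces $Z(w)$.
\end{theorem}
{\bf Proof.}
Let $M$ be the submodule of $R^n$ generated by the columns of $(P/Q^h)X$. At
the start $M=\Phi(E_Q)$, by Theorem \ref{th:space} and (\ref{eq:phi}). Step
(a) does not change $M$, and $M=0$ when $h=0$.

Consider a step (b). Put $y=(P/Q^h)x$, and let $M'$ be the new module. Since
$x_i=X_{ij}$ is prime to $Q$, for $f\in K[\lambda]$ we have in $R$
\begin{equation}\label{eq:pivot}
fy_i=0\iff Q^h\mid f\iff fy=0 .
\end{equation}
Modulo $Q^h$, the step subtracts a multiple of $x$ from each column, so
$M=Ry+M'$. It also clears row $i$, so every element of $M'$ has $i$-th
coordinate zero. By (\ref{eq:pivot}),
\[ M=Ry\oplus M' . \]
Thus each step (b) lowers $\dim M$. As step (a) occurs at most $m$ times, the
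algorithm stops, and $\Phi(E_Q)$ is the direct sum of the modules $Ry$.

Finally $y\in\Phi(E_Q)$, so $y\equiv Bv\pmod P$ for some $v$. Both sides have
degree less than $n$, so they are equal, and their coefficients of
$\lambda^{n-1}$ give $w=v$. Hence $y=\Phi(w)$ and $Ry=\Phi(Z(w))$. The
assertions follow from (\ref{eq:phi}), (\ref{eq:pivot}) and the injectivity
of $\Phi$. \hfill$\square$

\medskip
The polynomials $\lambda^iQ^j$, for $0\le i<d$ and $0\le j<h$, have the
degrees $0,\dots,dh-1$. So the vectors $A^iQ(A)^jw$ form a basis of $Z(w)$.
Order them by decreasing $j$, then by increasing $i$. Since
\[ A\cdot A^{d-1}Q(A)^jw=Q(A)^{j+1}w-\sum_{i<d}a_i\,A^iQ(A)^jw , \]
the matrix of $A$ in this basis is the pseudo-rational block. Together, these
bases form a basis of $K^n$. In particular, the numbers $dh$ add up to $n$
over all recorded pairs.

\subsubsection{Complexity}

We use classical polynomial arithmetic and the bound $dh\le dm\le n$. The
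matrix $B$ costs $O(n^4)$ by Section \ref{sec:faddeev}. For a given factor
$Q$, the costs are as follows.
\begin{itemize}
\item Computing $X_0$ takes $n^2$ divisions, each in $O(n\,dm)$.
\item Dividing the entries of $X$ by $Q$, which is also the test, takes
$O(n^3d)$. So the $m$ steps (a) cost $O(n^3dm)$.
\item A step (b) takes one test, one inversion and $O(n^2)$ products modulo
$Q^h$. It costs $O(n^3d+n^2(dh)^2)=O(n^3dh)$.
\item Each basis vector follows from the previous ones in $O(n^2)$.
\end{itemize}
Since $\sum dm=\sum dh=n$, the total is $O(n^4)$. This proves the first part
of Theorem \ref{th:algo}.

\subsubsection{Example}

We take a test matrix of Parisse and Vaughan which has two cycles for one
eigenvalue. With $t=\lambda-1$,
\[ A=\begin{pmatrix}3&2&-2\\-1&0&1\\1&1&0\end{pmatrix},\qquad P=t^3,\qquad
B=t\begin{pmatrix}t+2&2&-2\\-1&t-1&1\\1&1&t-1\end{pmatrix}. \]
Step (a) removes the factor $t$ and leaves $h=2$. The proof allows any pivot
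prime to $Q$, and we use the entry $1$ in position $(3,1)$. It records
$w=(1,0,0)$ with $h=2$ and leaves
\[ X=t\begin{pmatrix}0&-1&-1\\0&1&1\\0&0&0\end{pmatrix}. \]
After another step (a), the pivot in position $(2,2)$ records $w=(-1,1,0)$ with
$h=1$ and leaves $X=0$. The Jordan basis is $(2,-1,1)$, $(1,0,0)$, $(-1,1,0)$.

\subsection{Passing to the rational Jordan form}

Assume that $Q$ is separable, and let $(w,h)$ be a recorded pair. Write
$J=J_h(Q,I)=S+N$, where $S$ is the block diagonal part. Then $SN=NS$, $Q(S)=0$
and $N^h=0$. Expanding $Q$ at $S$ gives
\[ Q(J)=N\bigl(Q'(S)+NT\bigr), \]
where $T$ is a polynomial in $S$ and $N$. Therefore
\[ Q(J)^h=0,\qquad Q(J)^{h-1}=Q'(S)^{h-1}N^{h-1}. \]
The matrix $Q'(S)$ is invertible because $Q'$ is prime to $Q$. The last
standard basis vector $e$ of $K^{dh}$ satisfies $N^{h-1}e\ne0$, hence
$Q(J)^{h-1}e\neq0$. So $f(J)e=0$ if and only if $Q^h$ divides $f$, exactly as
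for $A$ and $w$.

It follows that $f(J)e\mapsto f(A)w$ is an isomorphism from $K^{dh}$ onto
$Z(w)$ which carries $J$ to $A$. Its matrix is
\[ \bigl(w,\;Aw,\;\dots,\;A^{dh-1}w\bigr)\,
   \bigl(e,\;Je,\;\dots,\;J^{dh-1}e\bigr)^{-1}, \]
and the columns of this matrix are a basis of $Z(w)$ in which $A$ acts as $J$.
They cost $O(n^2dh)$ operations, or $O(n^3)$ for all the pairs. This completes
the proof of Theorem \ref{th:algo}. \hfill$\square$

\medskip\noindent
{\bf Remark.} Parisse and Vaughan do not state the separability hypothesis,
but without it the form need not exist. Take $K=\mathbb F_2(s)$ and
$Q=\lambda^2-s$, and let $A$ be the companion matrix of $Q^2$, so that
$Q(A)\ne0$. The rational Jordan matrices with characteristic polynomial $Q^2$
are $\operatorname{diag}(\Gamma,\Gamma)$ and $J_2(Q,I)$. Since $Q'=0$, both are
killed by $Q$, so neither is similar to $A$.

\section{References}

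These works are cited for credit; no proof above depends on them.
\begin{itemize}
\item A. Acus, A. Dargys. Recursive construction of spectral basis and its
application to matrices. arXiv:2609.24418, 2026.
\item P. A. Fuhrmann. Algebraic system theory: an analyst's point of view.
J. Franklin Inst. 301, 521--540, 1976.
\item F. R. Gantmacher. The Theory of Matrices, vol. 1. Chelsea, 1959.
\item C. Givens. On the modified Leverrier--Faddeev algorithm.
Linear Algebra Appl. 44, 161--167, 1982.
\item J. C. Gower. A modified Leverrier--Faddeev algorithm for matrices with
multiple eigenvalues. Linear Algebra Appl. 31, 61--70, 1980.
\item B. Parisse, M. Vaughan. Jordan normal and rational normal form
algorithms. arXiv:cs/0412005, 2004.
\item V. Pt\'ak. A remark on the Jordan normal form of matrices.
Linear Algebra Appl. 310, 5--7, 2000.
\item D. W. Robinson. The generalized Jordan canonical form.
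Amer. Math. Monthly 77, 392--395, 1970.
\item J. I. Rubiano-Murcia, J. Galvis. Higher order derivatives of the
adjugate matrix and the Jordan form. Preprint, 2023.
\item S. Tajima, K. Ohara, A. Terui. Exact algorithms for computing
generalized eigenspaces of matrices via Jordan--Krylov basis.
arXiv:2209.04807, 2022.
\item J. Wilkening, J. Yu. A local construction of the Smith normal form of a
matrix polynomial. arXiv:0809.2978, 2008.
\end{itemize}

\end{document}
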